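\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Short Lyapunov Proof of Output Feedback Stabilization\\ for a 1-d Wave Equation with Tip Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mei's stabilization theorem for a string with a tip mass, controlled through an infinite-dimensional extended state observer. The input is perturbed by a continuous function of the state and by a bounded or square integrable disturbance. For every compatible initial state of finite energy, the closed loop has a unique mild solution, the energy of the string decays exponentially, and all other states stay bounded. The original proof constructs Riesz bases and excludes three relations among the parameters. Ours adds two multiplier inequalities and applies the Lumer--Phillips theorem. It needs no spectral analysis and no earlier stability result, and it holds for all positive values of the mass and the gains. The same argument covers Mei's one-measurement controller for the undisturbed string.

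\medskip\noindent
\textbf{Key words:} wave equation, tip mass, extended state observer, Lyapunov functional.
\end{abstract}

\section{Introduction}\label{s:intro}

The subject of this paper is a string that is fixed at one end and driven through a mass at the other:
\begin{equation}\label{plant}
\left\{\begin{array}{l}
u_{tt}(x,t)=u_{xx}(x,t),\qquad 0<x<1,\ t>0,\\
u(0,t)=0,\\
u_x(1,t)+mu_{tt}(1,t)=U(t)+F(t).
\end{array}\right.
\end{equation}
Here $m>0$ is the mass, $U$ is the control force, and the available measurements are $u_x(0,t)$ and $u(1,t)$. The unknown force
\[
F(t)=f(u(\cdot,t),u_t(\cdot,t))+d(t)
\]
consists of an internal uncertainty $f:H^1(0,1)\times L^2(0,1)\to\mathbb R$ and an external disturbance $d$.

For $F\equiv0$, Morg\"ul, Rao and Conrad \cite{MRC} showed by multipliers that the feedback $U=-\alpha u_t(1,t)-au_{xt}(1,t)$, with $a,\alpha>0$, gives exponential decay. Guo and Xu \cite{GX} proved that the spectrum determines the rate. Mei \cite{Mei} replaced the two tip measurements by estimates from an observer that has gains $\beta,\gamma>0$ and reads only $u_x(0,t)$.

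For $F\not\equiv0$, Mei used an infinite-dimensional extended state observer (ESO) of the kind introduced by Feng and Guo \cite{FG}; see also Zhou and Weiss \cite{ZW}. The main theorem \cite[Theorem 16]{Mei} says that the string decays exponentially while the whole closed loop remains bounded. Its proof quotes the exponential stability of three uncoupled strings, constructs Riesz bases from eigenfunction asymptotics, and passes to a coupled system by Bari's theorem. The results on coupled systems \cite[Theorems 4 and 14]{Mei} assume
\begin{equation}\label{excluded}
\gamma\ne1,\qquad m\ne a,\qquad m\ne a\gamma .
\end{equation}

We know of no other written proof of this theorem, but there is related abstract work. Humaloja and Paunonen \cite{HP} design a different disturbance rejecting controller for boundary control systems with collocated input and output and locally Lipschitz uncertainty. Fkirine and Paunonen \cite[Proposition 2.11]{FP} obtain the stability of cascades from the feedback theory of well-posed systems. To use their result here, one would first need generation and stability for each string, as well as well-posedness of the input and output maps that connect the strings.

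Our proof rests on one observation. The estimation error acts on the plant only through its slope and velocity at $x=1$. The multiplier that shows the decay of the error also produces the squares of these two traces, with a negative sign. Hence a weighted sum of the Lyapunov functionals of the plant and of the error is a Lyapunov functional for the coupled system. \emph{Compared with \cite{Mei}: 1) no eigenvalue or eigenfunction is needed, 2) the only result quoted beyond basic semigroup facts is the Lumer--Phillips theorem, 3) one computation serves both controllers, 4) the conditions \eqref{excluded} are removed.}

The multipliers themselves are not new. For the plant we follow \cite{MRC}. For a string with a spring and a damper at one end and a free mass at the other, the method is due to Rao \cite{Rao}. C\'ordova, Guzm\'an and Parada \cite{CGP} use a functional of the same form as ours for that string, and they too take it as the inner product when proving well-posedness. Multiplying by a harmonic extension of the boundary displacement is an idea of Conrad and Rao \cite{CR}. The controllers and the triangular changes of variables are those of \cite{Mei}. Our contribution is to combine these tools while keeping the traces at $x=1$.

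Throughout, $m,a,\alpha,\beta,\gamma$ are arbitrary positive numbers and function spaces are taken over $(0,1)$. We use real scalars; all operators have real coefficients, so the semigroup bounds, and with them the theorems, carry over to complex states. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the state, and $A\simeq B$ if also $B\lesssim A$. The plant has state space
\[
\mathbf H=H^1_E\times L^2\times\mathbb R,\qquad H^1_E=\{u\in H^1:u(0)=0\}.
\]

In a state $(y,y_t,\dots)$, the symbol $y_t$ is just the name of the second component. Let $A$ be a linear operator and $Q$ a continuous linear or quadratic form. For $X\in D(A)$ we put $\dot Q=\frac{d}{ds}Q(X+sAX)\big|_{s=0}$. This derivative obeys the product rule and does not presuppose that solutions exist. Set
\[
I(y)=\int_0^1(y_x^2+y_t^2)\,dx,\qquad
J_b(y)=2\int_0^1(x-b)y_xy_t\,dx,\qquad
T_j(y)=y_x(j)^2+y_t(j)^2 .
\]
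If $A$ sends $(y,y_t)\in H^2\times H^1$ to $(y_t,y_{xx})$, then
\begin{equation}\label{ids}
\dot I=2\big[y_xy_t\big]_0^1,\qquad
\dot J_b=\int_0^1(x-b)\,\partial_x(y_x^2+y_t^2)\,dx=(1-b)T_1+bT_0-I .
\end{equation}

The Lumer--Phillips theorem \cite[Chapter 1, Theorem 4.3]{Pazy} states that a densely defined dissipative operator $S$ generates a contraction semigroup if $\lambda-S$ is onto for some $\lambda>0$. We use it in the following standard form.

\begin{proposition}\label{p:LP}
Let $H$ be a Hilbert space and let $A:D(A)\subset H\to H$ be linear and onto. Suppose that a quadratic form $V\simeq\|\cdot\|^2$ satisfies $\dot V\le-\|\cdot\|^2$ on $D(A)$. Then $A$ generates an exponentially stable $C_0$-semigroup.
\end{proposition}

\begin{proof}
Give $H$ the inner product defined by $V$. For some $\omega>0$ we have $\langle AX,X\rangle\le-\omega\langle X,X\rangle$ on $D(A)$. A vector orthogonal to $D(A)$ can be written as $AX$, and this inequality forces $X=0$. So $D(A)$ is dense. The Lumer--Phillips theorem now applies to $S=A+\omega$ with $\lambda=\omega$.
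\end{proof}

Section \ref{s:free} proves the two multiplier inequalities and treats the case $F\equiv0$. Section \ref{s:dist} deduces the main result, Theorem \ref{t:main}.

\section{Stabilization without disturbance}\label{s:free}

Let $F\equiv0$. From now on we omit $t$ from boundary values. The observer of \cite{Mei} is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\widehat u_{tt}=\widehat u_{xx},\\
\widehat u_x(0)=\gamma\widehat u_t(0)+\beta\widehat u(0)+u_x(0),\\
\widehat u_x(1)+m\widehat u_{tt}(1)=U .
\end{array}\right.
\end{equation}
Its error $y=\widehat u-u$ satisfies
\begin{equation}\label{err}
y_{tt}=y_{xx},\qquad y_x(0)=\gamma y_t(0)+\beta y(0),
\end{equation}
together with $y_x(1)+my_{tt}(1)=0$. In Section \ref{s:dist} we shall also meet \eqref{err} with $y(1)=0$. We treat the two cases together, writing $\kappa=0$ for the tip mass and $\kappa=1$ for the fixed end. Let
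\[
\mathbf Y_0=H^1\times L^2\times\mathbb R,\qquad
\mathbf Y_1=\{(y,y_t,h)\in\mathbf Y_0:\ y(1)=0,\ h=0\},
\]
both with squared norm $E=I(y)+\beta y(0)^2+h^2/m$, and define
\begin{gather*}
\mathbf A_\kappa(y,y_t,h)=\big(y_t,\ y_{xx},\ (\kappa-1)y_x(1)\big),\\
D(\mathbf A_\kappa)=\big\{(y,y_t,h)\in\mathbf Y_\kappa\cap(H^2\times H^1\times\mathbb R):\
y_x(0)=\gamma y_t(0)+\beta y(0),\ h=my_t(1)\big\}.
\end{gather*}
In both cases $\kappa y(1)=\kappa y_t(1)=0$ on the domain.

\begin{lemma}\label{l:err}
For $\kappa\in\{0,1\}$ the operator $\mathbf A_\kappa$ is onto, and there is a quadratic form $V\simeq E$ on $\mathbf Y_\kappa$ such that
\begin{equation}\label{Vdot}
\dot V\le-E-T_1(y)\qquad\text{on }D(\mathbf A_\kappa).
\end{equation}
In particular, $\mathbf A_\kappa$ generates an exponentially stable $C_0$-semigroup.
\end{lemma}

\begin{proof}
\textbf{Step 1: the functional.} Put
\[
p=y(0),\qquad M=\int_0^1(1-\kappa x)y_t\,dx+h,\qquad G=J_2(y)+4\beta pM .
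\]
On the domain, $\dot p=y_t(0)$ and $y_x(0)-\beta p=\gamma\dot p$. By \eqref{ids} and an integration by parts,
\[
\dot E=-2\gamma\dot p^2,\qquad \dot M=-y_x(0)-\kappa p,\qquad
\dot J_2=-I-T_1+2y_x(0)^2+2\dot p^2 .
\]
Since $2y_x(0)^2-4\beta p\,y_x(0)=2\gamma^2\dot p^2-2\beta^2p^2$, we obtain
\[
\dot G=-R+2(1+\gamma^2)\dot p^2+4\beta M\dot p,\qquad\text{where }R=I+T_1+2\beta(\beta+2\kappa)p^2 .
\]
We have $M^2+|G|\lesssim E$ on $\mathbf Y_\kappa$. On the domain $E+T_1\lesssim R$, because $h=my_t(1)$. Young's inequality therefore gives $\dot G\le-R/2+C\dot p^2$. For large $K$ it follows that $KE+G\simeq E$ and $K\dot E+\dot G\le-R/2$. Take for $V$ a large multiple of $KE+G$.

\textbf{Step 2: the range.} To solve $\mathbf A_\kappa(y,y_t,h)=(g_1,g_2,g_3)\in\mathbf Y_\kappa$, set $y_t=g_1$ and $h=mg_1(1)$. Choose $y\in H^2$ with $y_{xx}=g_2$ and $y_x(0)-\beta y(0)=\gamma g_1(0)$. Adding a multiple of $1+\beta x$ preserves both equations. This function has nonzero slope and nonzero value at $x=1$, so we can also arrange $y_x(1)=-g_3$ if $\kappa=0$, or $y(1)=0$ if $\kappa=1$. The last assertion follows from Proposition \ref{p:LP}.
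\end{proof}

The control law is $U=-\alpha\widehat u_t(1)-a\widehat u_{xt}(1)$. Collecting the highest time derivatives at $x=1$ into two boundary states $\eta$ and $\zeta$, we write the closed loop as
\begin{equation}\label{loop0}
\left\{\begin{array}{ll}
u_{tt}=u_{xx},& u(0)=0,\\
\widehat u_{tt}=\widehat u_{xx},& \widehat u_x(0)=\gamma\widehat u_t(0)+\beta\widehat u(0)+u_x(0),\\
\dot\eta=-u_x(1)-\alpha\widehat u_t(1),\qquad& \eta=mu_t(1)+a\widehat u_x(1),\\
\dot\zeta=-\widehat u_x(1)-\alpha\widehat u_t(1),& \zeta=m\widehat u_t(1)+a\widehat u_x(1).
\end{array}\right.
\end{equation}
Its state is $X=(u,u_t,\eta,\widehat u,\widehat u_t,\zeta)\in\mathbf H\times\mathbf Y_0$. The left column defines an operator $A$ by $\dot X=AX$. Its domain consists of the states with displacements in $H^2$ and velocities in $H^1$ that satisfy the right column and for which $AX$ lies in the state space. As in \cite{Mei}, solutions are mild solutions.

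In terms of the error $y$, the third line of \eqref{loop0} has the form
\begin{equation}\label{tip}
\dot\eta=-u_x(1)-\alpha u_t(1)+r_2,\qquad \eta=mu_t(1)+au_x(1)+r_1,
\end{equation}
with $r_1=ay_x(1)$ and $r_2=-\alpha y_t(1)$. The coefficients in $r_1,r_2$ will play no role. So let $r_1,r_2$ be any two fixed linear combinations of $y_x(1)$ and $y_t(1)$. With $Y=(y,y_t,h)$, define on $\mathbf H\times\mathbf Y_\kappa$
\begin{gather*}
\mathcal A(u,u_t,\eta,Y)=\big(u_t,\ u_{xx},\ -u_x(1)-\alpha u_t(1)+r_2,\ \mathbf A_\kappa Y\big),\\
D(\mathcal A)=\big\{(u,u_t,\eta,Y)\in(H^2\cap H^1_E)\times H^1_E\times\mathbb R\times D(\mathbf A_\kappa):\
\eta=mu_t(1)+au_x(1)+r_1\big\}.
\end{gather*}

\begin{theorem}\label{t:cascade}
Let $m,a,\alpha,\beta,\gamma>0$ and $\kappa\in\{0,1\}$. For every such choice of $r_1,r_2$, the semigroup $e^{t\mathcal A}$ exists on $\mathbf H\times\mathbf Y_\kappa$ and is strongly continuous and exponentially stable.
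\end{theorem}

\begin{proof}
\textbf{Step 1: the functional.} Let $\sigma=m+a\alpha$, and take $P=I(u)+\eta^2/\sigma$ as the squared norm of $\mathbf H$. On $D(\mathcal A)$ we have $u_t(0)=0$, so \eqref{ids} and \eqref{tip} give
\[
\tfrac\sigma2\dot P=\sigma u_x(1)u_t(1)+\eta\dot\eta
=-au_x(1)^2-m\alpha u_t(1)^2+r_2\eta-r_1\big(u_x(1)+\alpha u_t(1)\big).
\]
Moreover $r_1^2+r_2^2\lesssim T_1(y)$ and $\eta^2\lesssim T_1(u)+T_1(y)$. Hence Young's inequality and \eqref{ids} yield constants $\delta,C>0$ with
\begin{align*}
\dot P&\le-\delta T_1(u)+CT_1(y),\\
\dot J_0(u)=T_1(u)-I(u)&\le-P+CT_1(u)+CT_1(y).
\end{align*}
Fix $K\ge\max\{2,C/\delta\}$ and $N\ge\max\{1,(K+1)C\}$. With $V$ from Lemma \ref{l:err}, set
\[
L=KP+J_0(u)+NV .
\]
Since $|J_0(u)|\le P$, we have $L\simeq P+E$. Adding the two inequalities above to \eqref{Vdot}, with weights $K$, $1$ and $N$, gives $\dot L\le-P-E$.

\textbf{Step 2: the range.} Prescribe $\mathcal A(u,u_t,\eta,Y)$. Lemma \ref{l:err} provides $Y$, and thus $r_1$ and $r_2$. The first three components then prescribe $u_t\in H^1_E$, $u_{xx}\in L^2$ and $u_x(1)$. Two integrations give $u$ with $u(0)=0$, and the relation in $D(\mathcal A)$ defines $\eta$. So $\mathcal A$ is onto, and Proposition \ref{p:LP} applies.
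\end{proof}

This gives \cite[Theorem 6]{Mei} without the conditions \eqref{excluded}.

\begin{theorem}\label{t:free}
Let $m,a,\alpha,\beta,\gamma>0$. There are $C,\omega>0$ such that, for every initial state $X_0\in\mathbf H\times\mathbf Y_0$, system \eqref{loop0} has a unique mild solution $X\in C([0,\infty);\mathbf H\times\mathbf Y_0)$, and $\|X(t)\|\le Ce^{-\omega t}\|X_0\|$ for $t\ge0$.
\end{theorem}

\begin{proof}
The map $X\mapsto(u,u_t,\eta,\widehat u-u,\widehat u_t-u_t,\zeta-\eta)$ is an isomorphism of $\mathbf H\times\mathbf Y_0$. It carries the operator of \eqref{loop0}, with its domain, to $\mathcal A$ with $\kappa=0$, $r_1=ay_x(1)$ and $r_2=-\alpha y_t(1)$. Apply Theorem \ref{t:cascade}.
\end{proof}

\begin{remark}
A proof that starts from a Riesz basis for the plant cannot cover all parameters. For $r_1=r_2=0$ the plant operator has compact resolvent, and its eigenvalues solve
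\[
(1+a\lambda)\cosh\lambda+(\alpha+m\lambda)\sinh\lambda=0 .
\]
If $m=a$ and $\alpha=1$, this reads $(1+a\lambda)e^\lambda=0$. The generalized eigenfunctions then span a finite-dimensional space.
\end{remark}

\section{Stabilization under internal uncertainty and external disturbance}\label{s:dist}

For general $F$, the ESO of \cite{Mei} consists of two strings:
\[
\left\{\begin{array}{lll}
v_{tt}=v_{xx},\quad& v_x(0)=\gamma v_t(0)+\beta v(0)+u_x(0),\quad& v_x(1)+mv_{tt}(1)=U,\\
q_{tt}=q_{xx},& q_x(0)=\gamma q_t(0)+\beta q(0),& q(1)=v(1)-u(1).
\end{array}\right.
\]
The difference $z=v-q$ estimates $u$, and $-q_x(1)-mq_{tt}(1)$ estimates $F$. The control law is
\[
U=q_x(1)+mq_{tt}(1)-\alpha z_t(1)-az_{xt}(1).
\]
With the boundary states $\psi$ and $\eta$ of \cite{Mei}, the closed loop is
\begin{equation}\label{loop}
\left\{\begin{array}{ll}
u_{tt}=u_{xx},& u(0)=0,\\
v_{tt}=v_{xx},& v_x(0)=\gamma v_t(0)+\beta v(0)+u_x(0),\\
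q_{tt}=q_{xx},& q_x(0)=\gamma q_t(0)+\beta q(0),\\
\dot\psi=q_x(1)-u_x(1)-\alpha z_t(1)+F,\qquad& \psi=mu_t(1)-mq_t(1)+az_x(1),\\
\dot\eta=-z_x(1)-\alpha z_t(1),& \eta=mz_t(1)+az_x(1).
\end{array}\right.
\end{equation}
We build the remaining boundary condition, which is the compatibility condition of \cite{Mei}, into the state space:
\[
\mathfrak X=\big\{X=(u,u_t,\psi,v,v_t,\eta,q,q_t)\in\mathbf H\times\mathbf Y_0\times H^1\times L^2:\ q(1)=v(1)-u(1)\big\}.
\]
Read in the same way as \eqref{loop0}, system \eqref{loop} is $\dot X=AX+BF$, where $B\in\mathfrak X$ has $\psi$-component $1$ and all other components $0$. A mild solution is a continuous function $X$ satisfying
\[
X(t)=e^{tA}X_0+\int_0^te^{(t-s)A}B\,\big[f(u(\cdot,s),u_t(\cdot,s))+d(s)\big]\,ds .
\]
That $A$ is a generator is part of what we prove. On $D(A)$, the requirement $AX\in\mathfrak X$ gives $u_t(0)=0$ and $z_t(1)=u_t(1)$. Thus $\eta$ is also the quantity written $mu_t(1)+a[v_x(1)-q_x(1)]$ in the decay estimate of \cite{Mei}.

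The next theorem contains every assertion of \cite[Theorem 16]{Mei}.

\begin{theorem}\label{t:main}
Let $m,a,\alpha,\beta,\gamma>0$. Let $f:H^1\times L^2\to\mathbb R$ be continuous, and let $d$ belong to $L^\infty(0,\infty)$ or to $L^2(0,\infty)$. For every $X_0\in\mathfrak X$, system \eqref{loop} has a unique mild solution $X\in C([0,\infty);\mathfrak X)$, and the following hold.
\begin{enumerate}
\item[(i)] There are $C,\omega>0$, depending only on $m,a,\alpha,\beta,\gamma$, such that
\[
\int_0^1\big(|u_t(x,t)|^2+|u_x(x,t)|^2\big)\,dx+\frac1m|\eta(t)|^2\le Ce^{-2\omega t}\|X_0\|^2,\qquad t\ge0 .
\]
\item[(ii)] $\sup_{t\ge0}\|X(t)\|<\infty$.
\item[(iii)] If $f(0,0)=0$ and $d\in L^2(0,\infty)$, then $\|X(t)\|\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: decoupling.} Put $w=v-u$, $y=q-w$, $h=\eta-\psi$, and
\[
Z=\big(u,u_t,\eta,(y,y_t,0)\big),\qquad W=(w,w_t,h).
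\]
The map $X\mapsto(Z,W)$ is an isomorphism of $\mathfrak X$ onto $(\mathbf H\times\mathbf Y_1)\times\mathbf Y_0$, with inverse given by $v=u+w$, $q=w+y$, $\psi=\eta-h$. Given the first line of \eqref{loop}, the next two say that $w$ and $y$ both satisfy \eqref{err}. Since $z=u-y$ and $y_t(1)=0$ on the domain, the fifth line is \eqref{tip} with
\[
r_1=-ay_x(1),\qquad r_2=y_x(1).
\]
The fifth line minus the fourth is $\dot h=-w_x(1)-F$, $h=mw_t(1)$. So $D(A)$ corresponds to $D(\mathcal A)\times D(\mathbf A_0)$, where $\mathcal A$ is taken with $\kappa=1$ and these $r_1,r_2$, and \eqref{loop} becomes
\begin{equation}\label{split}
\dot Z=\mathcal AZ,\qquad \dot W=\mathbf A_0W-(0,0,F).
\end{equation}
By Theorem \ref{t:cascade} and Lemma \ref{l:err}, both operators generate semigroups bounded by $Ce^{-\omega t}$ for some $C,\omega>0$. In particular, $A$ is a generator.

\textbf{Step 2: existence, uniqueness and (i).} The first equation of \eqref{split} has the unique mild solution $Z(t)=e^{t\mathcal A}Z(0)$, which satisfies (i). It determines $\varphi(t)=f(u(\cdot,t),u_t(\cdot,t))$. This function is continuous and tends to $f(0,0)$, so it is bounded. Thus $F=\varphi+d$ is a known locally integrable function. The variation of constants formula then defines $W$ uniquely, as a continuous function of $t$.

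\textbf{Step 3: (ii) and (iii).} The same formula gives
\[
\|W(t)\|\lesssim e^{-\omega t}\|W(0)\|+\int_0^te^{-\omega(t-s)}\big(|\varphi(s)|+|d(s)|\big)\,ds .
\]
For $g\in L^\nu(0,\infty)$ with $\nu\in\{2,\infty\}$, splitting at $t/2$ and using H\"older's inequality gives
\[
\int_0^te^{-\omega(t-s)}|g(s)|\,ds\lesssim e^{-\omega t/2}\|g\|_{L^\nu(0,\infty)}+\|g\|_{L^\nu(t/2,\infty)} .
\]
Taking $g=\varphi$ and $g=d$ shows that $W$ is bounded. Under the hypotheses of (iii), both $\|\varphi\|_{L^\infty(t/2,\infty)}$ and $\|d\|_{L^2(t/2,\infty)}$ tend to zero, so $W(t)\to0$. Since $\|X\|\simeq\|Z\|+\|W\|$ and $Z(t)\to0$, this proves (ii) and (iii).
\end{proof}

\section{Concluding remarks}

Both stabilization theorems of \cite{Mei} follow from the single functional $L$, for all positive values of the mass and the gains. The coupling is absorbed by the term $-T_1(y)$ in \eqref{Vdot}, so the spectra of the plant and of the observer never have to be compared. The controllers are unchanged, and simulations of the disturbed loop can be found in \cite[Section 4]{Mei}. Our argument does not identify the optimal decay rate. Nor does it give the Riesz basis properties studied in \cite{Mei}, which serve there as tools and are not among the conclusions of the two theorems.

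\begin{thebibliography}{99}

\bibitem{CR} F. Conrad and B. Rao, Decay of solutions of the wave equation in a star-shaped domain with nonlinear boundary feedback, \emph{Asymptotic Anal.} 7 (1993), 159--177.

\bibitem{CGP} R. C\'ordova, P. Guzm\'an and H. Parada, Stabilization of a wave equation with boundary disturbance and dynamic boundary condition, arXiv:2612.48500.

\bibitem{FG} H. Feng and B.-Z. Guo, A new active disturbance rejection control to output feedback stabilization for a one-dimensional anti-stable wave equation with disturbance, \emph{IEEE Trans. Automat. Control} 62 (2017), 3774--3787.

\bibitem{FP} M. Fkirine and L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189.

\bibitem{GX} B.-Z. Guo and C.-Z. Xu, On the spectrum-determined growth condition of a vibration cable with a tip mass, \emph{IEEE Trans. Automat. Control} 45 (2000), 89--93.

\bibitem{HP} J.-P. Humaloja and L. Paunonen, Active disturbance rejection for boundary control systems, arXiv:2607.19144.

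\bibitem{Mei} Z.-D. Mei, Output feedback exponential stabilization for a 1-d wave PDE with dynamic boundary, arXiv:2011.12732.

\bibitem{MRC} \"O. Morg\"ul, B. P. Rao and F. Conrad, On the stabilization of a cable with a tip mass, \emph{IEEE Trans. Automat. Control} 39 (1994), 2140--2145.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

\bibitem{Rao} B. Rao, Decay estimates of solutions for a hybrid system of flexible structures, \emph{European J. Appl. Math.} 4 (1993), 303--319.

\bibitem{ZW} H.-C. Zhou and G. Weiss, Output feedback exponential stabilization for 1-D unstable wave equations with boundary control matched disturbance, arXiv:1706.02161.

\end{thebibliography}
\end{document}
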